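\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{mathtools, amsthm, amssymb}
\usepackage{enumitem, booktabs}
\usepackage[left=3.2cm,right=3.2cm,bottom=3cm,top=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rg}{\mathbf{g}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\title{Schoenberg characterization of the one-dimensional diffusions
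that are compatible with every variogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Schoenberg, $e^{-\gamma}$ is a covariance for every variogram
$\gamma$. In other words, the pair laws of the Ornstein--Uhlenbeck process at
the time lags $\gamma(x,y)$ are always the two-point laws of a random function.
We determine all positive recurrent regular diffusions on an interval that
share this property, without any smoothness assumption. Up to a change of the
state variable and of the time unit, they are the Hermite diffusion and the
Laguerre and Jacobi diffusions whose gamma and beta parameters lie in
$\frac12\N$. Every other one already fails for $\gamma=\frac12\|x-y\|^2$, on
every ball of some finite dimension.

\noindent For reversible diffusions with smooth coefficients on a Riemannian
manifold, the property forces non-negative sectional curvature, and it forces
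the weighted Jacobians of distance functions into the Laguerre--P\'olya class.
Brownian motion on a closed surface has the property if and only if the
curvature is constant and non-negative. Stationary Dyson Brownian motion with
at least four particles and $\beta>0$ has it if and only if
$\beta\in\{1,2,4\}$.
\smallskip

\noindent\textbf{Keywords}: Schoenberg's theorem, variogram, non-Gaussian random
functions, isotropy, isofactorial models, Laguerre--P\'olya class

\noindent\textbf{2020 MSC}: 60G60, 60J60, 42A82, 33C45, 58J65, 60B20, 86A32
\end{abstract}

\section{Introduction}

A \emph{variogram} on a set $\X$ is a function of the form
\begin{equation}\label{eq:variogram}
  \gamma(x,y)=\tfrac12\bigl(K(x,x)+K(y,y)\bigr)-K(x,y)
  =\tfrac12\E\bigl[(\rg(x)-\rg(y))^2\bigr],
\end{equation}
where $K$ is a real-valued positive definite kernel and $\rg$ is a centered
Gaussian random function with covariance $K$. Schoenberg \cite{Schoenberg}
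proved that $e^{-\gamma}$ is then positive definite as well. The supply of
kernels is well understood. Benning and Sch\"olpple \cite{BS} describe all
continuous isotropic kernels on $\R^d$ and on $\ell^2$, stationary or not, and
turn each real-valued one into an explicit Gaussian random function.

For other distributions the step from a kernel to a random function is much
less clear. One can prescribe a law for every pair of values, but these laws
need not fit together. We study this problem for pair laws that come from a
Markov process.

Let $\pi$ be a probability measure on a Polish space $E$. A \emph{reversible
generator} is a self-adjoint operator $L\le0$ on $L^2(\pi)$ such that $e^{tL}$
preserves positivity and the constants. We write $\pi_t$ for the joint law of
the associated stationary process at the times $0$ and $t$, so that
\[
  \int \phi(y)\psi(y')\,\pi_t(dy,dy')=\langle\phi,e^{tL}\psi\rangle_{L^2(\pi)}.
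\]

\begin{definition}[Schoenberg property]
A random function $\rf\colon\X\to E$ is an \emph{$(L,\gamma)$-function} if
\[
  (\rf(x),\rf(y))\sim\pi_{\gamma(x,y)}\qquad\text{for all }x,y\in\X.
\]
The generator $L$ has
\begin{itemize}[noitemsep]
  \item the \emph{Schoenberg property}, if an $(L,\gamma)$-function exists for
  every variogram $\gamma$ on every set,
  \item the \emph{local Schoenberg property}, if for every $d\in\N$ some open
  ball in $\R^d$ carries an $(L,\frac12\|x-y\|^2)$-function.
\end{itemize}
\end{definition}

The first property implies the second. For the Ornstein--Uhlenbeck generator,
$\pi_t$ is the Gaussian law with correlation $e^{-t}$, and the Schoenberg
property is Schoenberg's theorem. In general, if $L$ has an orthonormal
eigenbasis with $L\phi_n=-\lambda_n\phi_n$, we ask for a random function with
marginal law $\pi$ and
\begin{equation}\label{eq:isofactorial}
  \E[\phi_n(\rf(x))\phi_m(\rf(y))]=\delta_{nm}\,e^{-\lambda_n\gamma(x,y)}.
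\end{equation}
Such pair laws are known in geostatistics as isofactorial models of diffusion
type, and they are used for disjunctive kriging \cite[Ch.~6]{ChilesDelfiner}.
Whether they belong to a random function is a question of internal consistency
in the sense of Matheron \cite{Matheron}. Positive definiteness cannot decide
it, because every kernel on the right of \eqref{eq:isofactorial} is positive
definite, whatever $L$ is. We determine which one-dimensional diffusions have
the Schoenberg property, and we do the same for the other classes in the lower
part of Table~\ref{table}.

\begin{table}[h]
\caption{Generators with the Schoenberg property. Throughout,
$\N=\{1,2,\dots\}$.}
\label{table}
\centering\small
\makebox[\textwidth][c]{
\begin{tabular}{llll}
  State space & Process & Schoenberg property & Reference\\
  \toprule
  $\R$ & Hermite (Ornstein--Uhlenbeck) & always & \cite{Schoenberg}\\
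  $[0,\infty)$ & Laguerre with shape $a$ & if $a\in\frac12\N$ & sums of squares\\
  compact Lie group & bi-invariant Brownian motion & always
    & cf.\ \cite{Malliavin,Driver}, Thm.~\ref{thm:sufficient}\\
  \midrule
  interval & any diffusion (Section~\ref{sec:1d})
    & iff Hermite, or Laguerre or & Thm.~\ref{thm:main}\\
  & & Jacobi with parameters in $\frac12\N$ &\\
  $\R^n$ & Langevin, smooth potential & iff the potential is quadratic
    & Cor.~\ref{cor:langevin}\\
  closed surface & Brownian motion & iff constant curvature $\ge0$
    & Cor.~\ref{cor:surface}\\
  $y_1<\dots<y_N$ & Dyson, $N\ge4$, $\beta>0$ & iff $\beta\in\{1,2,4\}$
    & Thm.~\ref{thm:dyson}
\end{tabular}}
\end{table}

Our main contribution is the ``only if'' direction. Half-integers are familiar
from Gindikin's theorem on Wishart distributions \cite{Gindikin} and from
Br\"and\'en's solution of the positivity problem for $\alpha$-permanents
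\cite{Branden}. These are the closest earlier results known to us. They test one
explicit candidate for a joint law, given by a power of a determinant. Here only
the pairs are prescribed, so every joint law has to be excluded. The Hermite,
Laguerre and Jacobi operators are also the outcome of the classifications by
Bochner \cite{Bochner} and Mazet \cite{Mazet}. There the eigenfunctions are
polynomials by assumption and the parameters are continuous. Here the
polynomials are part of the conclusion. For the related problem of realizing
prescribed moments by a random field with a given range, see Emery and
Lantu\'ejoul \cite{EmeryLantuejoul}.

The ``if'' direction uses Gaussian random functions and random functions with
values in compact groups. The latter are a variant of the heat kernel measures
on loop groups \cite{Malliavin,Driver}.

\begin{remark}[Isotropy]\label{rem:isotropy}
For every $(L,\gamma)$-function constructed below, the law of
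$(\rf(x_1),\dots,\rf(x_k))$ depends on the points only through the matrix
$(\gamma(x_i,x_j))_{i,j}$. An isotropic kernel $K$ therefore yields a random
function with isotropic law. The non-existence results assume no invariance of
the law.
\end{remark}

\paragraph*{Outline}
Section~\ref{sec:1d} states the characterization in dimension one. It rests on a
necessary and a sufficient condition for diffusions on manifolds, which are
given in Section~\ref{sec:manifolds}. Section~\ref{sec:examples} treats gamma
and beta random functions, Langevin diffusions and surfaces.
Section~\ref{sec:dyson} applies the method to Dyson Brownian motion. The
theorems are proved in Section~\ref{sec:proofs}.

\section{Characterization of one-dimensional diffusions}
\label{sec:1d}

Let $J\subseteq\R$ be an interval with non-empty interior. Let $\pi$ be a
probability measure on $J$ that charges every open subinterval, and let
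$s\colon J\to\R$ be continuous and strictly increasing. The
\emph{one-dimensional diffusion generator} $L=\frac{d}{d\pi}\frac{d}{ds}$ is the
generator of the Dirichlet form
\[
  \int_J\Bigl(\frac{d\phi}{ds}\Bigr)^2ds .
\]
The form is defined on all $\phi\in L^2(\pi)$ that are locally absolutely
continuous functions of $s$ and make the integral finite. Every positive
recurrent regular diffusion on an interval arises in this way, with scale
function $s$ and speed measure $\pi$ (see e.g.\ \cite{ChenFukushima}).
Accessible endpoints are reflecting. The measure $\pi$ may be singular and may
have atoms.

\begin{theorem}[Characterization in dimension one]\label{thm:main}
For a one-dimensional diffusion generator $L$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
  \item\label{it:global} $L$ has the Schoenberg property.
  \item\label{it:local} $L$ has the local Schoenberg property.
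  \item\label{it:list} The measure $\pi$ has no atoms, and a homeomorphism
  defined on the interior of $J$ transforms $L$ into a positive multiple of one
  of the diffusion generators
  \[
  \begin{array}{llll}
    \text{\textbf{Hermite:}} & \phi''-y\phi', & y\in\R, & \pi=\mathcal N(0,1),\\[2pt]
    \text{\textbf{Laguerre:}} & y\phi''+(a-y)\phi', & y>0, & \pi=\mathrm{Gamma}(a),\\[2pt]
    \text{\textbf{Jacobi:}} & y(1-y)\phi''+(a-(a+b)y)\phi', & 0<y<1, & \pi=\mathrm{Beta}(a,b),
  \end{array}
  \]
  with $a,b\in\{\frac12,1,\frac32,2,\dots\}$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Suppose that
$L=\partial_\theta^2+(\log w)'\partial_\theta$ and that $\rf$ is an
$(L,\frac1{2d}\|x-y\|^2)$-function on $\R^d$. For large $d$, the two-point laws
alone force the paths to be approximate solutions of
\[
  |\nabla\rf|=1,\qquad \Delta\rf=(\log w)'(\rf).
\]
The level sets thus behave like parallel hypersurfaces of constant mean
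curvature, and at a point where $\rf=\theta$ one obtains
\[
  \frac{w(\theta+t)}{w(\theta)}=\lim_{d\to\infty}\det(1+t\nabla^2\rf).
\]
Since the Hessian is symmetric, $w$ is an entire function with only real zeros.
Its orders of vanishing at the endpoints are the integers $2a-1$ and $2b-1$. A
separate argument shows that $w$ is symmetric, up to sign, about each finite
endpoint. These facts determine $w$.

Discrete models, such as those with Poisson or binomial marginals, are excluded
by the next result. It reflects the familiar fact that the variogram of an
indicator cannot be parabolic at the origin (see \cite{ChilesDelfiner}).

\begin{prop}[Atoms]\label{prop:atoms}
Let $L$ be any reversible generator with the local Schoenberg property. If
$\pi(\{e\})>0$, then $L\mathbf 1_{\{e\}}=0$. In particular $L=0$ if $E$ is
countable.
\end{prop}

\begin{remark}[Scope]
If $L$ is not in the list, Theorem~\ref{thm:main} gives a dimension $d$ in which
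no ball carries an $(L,\frac12\|x-y\|^2)$-function. The same then holds in all
higher dimensions. We give no bound for $d$. We also do not exclude
$(L,\gamma)$-functions for other particular variograms, such as $\|x-y\|$.
\end{remark}

\section{Diffusions on manifolds}
\label{sec:manifolds}

Let $M$ be a connected smooth Riemannian manifold without boundary, not
necessarily complete. Let $\pi$ be a probability measure with a smooth density
$w>0$. In this section $L$ is the generator of the form
$\int|\nabla\phi|^2d\pi$ on the Sobolev space $H^1(M,\pi)$. On $C_c^\infty(M)$
it is given by
\begin{equation}\label{eq:L}
  L\phi=\Delta_M\phi+\langle\nabla\log w,\nabla\phi\rangle,
\end{equation}
and we use the letter $L$ for this differential expression too.

A \emph{distance function} is a smooth function $u$ on an open subset of $M$
with $|\nabla u|=1$. An integral curve $c$ of $\nabla u$ is a geodesic. Along it
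the flow of $\nabla u$ expands $\pi$ by the \emph{weighted Jacobian}
\begin{equation}\label{eq:jacobian}
  j(t)=\exp\int_0^t (Lu)(c(r))\,dr .
\end{equation}
The \emph{Laguerre--P\'olya class} consists of the non-zero entire functions
that are locally uniform limits of real polynomials with only real zeros.

\begin{theorem}[Necessary conditions]\label{thm:necessary}
If the generator \eqref{eq:L} has the local Schoenberg property, then
\begin{enumerate}[label=(\roman*),noitemsep]
  \item\label{it:LP} every weighted Jacobian \eqref{eq:jacobian} is the
  restriction of a function in the Laguerre--P\'olya class,
  \item\label{it:sec} the sectional curvature of $M$ is non-negative.
\end{enumerate}
\end{theorem}

For comparison, the Bakry--\'Emery condition $\mathrm{Ric}-\nabla^2\log w\ge0$
(see \cite{BGL}) says that all weighted Jacobians are log-concave. It follows
from \ref{it:LP}, which is far more restrictive.

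A \emph{compact normal homogeneous space} is a quotient $G/H$ of a compact
connected Lie group with a bi-invariant metric by a closed subgroup, equipped
with the quotient metric. Round spheres, Grassmannians and flat tori are
examples.

\begin{theorem}[Sufficient condition]\label{thm:sufficient}
If $M$ has a Riemannian covering by a compact normal homogeneous space, then
$\Delta_M$ has the Schoenberg property.
\end{theorem}

The proof of Theorem~\ref{thm:necessary} extracts from the paths a sequence of
maps $\R^d\to M$ that are asymptotically Riemannian submersions. We then adapt
two classical computations to this sequence: the Riccati argument for
isoparametric hypersurfaces (see \cite{CecilRyan}) and O'Neill's formula
\cite{ONeill}. Exact counterparts in Hilbert space were studied by Terng
\cite{Terng} and by Terng and Thorbergsson \cite{TerngThorbergsson}. The
Laguerre--P\'olya class also arises from limits of spectra in the work of
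Olshanski and Vershik \cite{OlshanskiVershik} on invariant random matrices.

\section{Examples}
\label{sec:examples}

\subsection{Gamma and beta random functions}

\begin{example}[Gamma marginals]
For the Laguerre generator, $\pi_t$ is Kibble's bivariate gamma law
\cite{Kibble} with correlation $\rho=e^{-t}$. Its Laplace transform is
$((1+u)(1+v)-\rho uv)^{-a}$. If $2a\notin\N$, then in all sufficiently high
dimensions no random function has these pair laws together with a squared
exponential correlation.
\end{example}

\begin{example}[Beta marginals]
Let $K$ be any real-valued isotropic kernel, for instance one of the neural
network kernels in \cite{BS}, and let $\gamma$ be its variogram
\eqref{eq:variogram}. For $a,b\in\frac12\N$ we obtain an isotropic random
function with $\mathrm{Beta}(a,b)$ marginals that satisfies
\eqref{eq:isofactorial} with the Jacobi polynomials and
$\lambda_n=n(n+a+b-1)$. It is the sum of the first $2a$ squared coordinates of a
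random function with values in the sphere $\mathbb S^{2a+2b-1}$. For $a=b=1$ the
marginals are uniform.
\end{example}

\subsection{Langevin diffusions}

\begin{corollary}\label{cor:langevin}
Let $M=\R^n$ and let $w>0$ be a smooth probability density. Then \eqref{eq:L}
has the (local) Schoenberg property if and only if $w$ is Gaussian.
\end{corollary}
\begin{proof}
For a unit vector $v$, the distance function $\langle v,\cdot\rangle$ has the
Jacobians $w(y+tv)/w(y)$. They have no real zeros. By
Theorem~\ref{thm:necessary} and \ref{F:LP} below, $\log w$ is a polynomial of
degree at most two on every line. Hence $\nabla^3\log w=0$, and $w$ is Gaussian.
Conversely, if $w\propto\exp(-\frac12\sum c_iy_i^2)$ in Cartesian coordinates,
take independent centered Gaussian coordinates with covariances
$e^{-c_i\gamma}/c_i$.
\end{proof}

\subsection{Brownian motion on surfaces}

\begin{corollary}\label{cor:surface}
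The Laplacian of a closed connected Riemannian surface has the (local)
Schoenberg property if and only if the curvature is constant and non-negative.
\end{corollary}
\begin{proof}
A closed surface of constant non-negative curvature is covered by a round sphere
or a flat torus, so Theorem~\ref{thm:sufficient} applies.

Conversely, let $c$ be a unit speed geodesic and let $k(t)$ be the curvature at
$c(t)$. Take for $u$ the signed distance from a curve that meets $c$
orthogonally at $c(0)$. The Jacobian solves $j''+kj=0$ near $0$ with $j(0)=1$,
and $j'(0)$ can be prescribed through the geodesic curvature of the curve. Let
$j_0$ and $j_1$ be the solutions with $j_i'(0)=i$. By
Theorem~\ref{thm:necessary} they extend to entire functions of finite order.
Their Wronskian is $1$, so near $0$
\[
  k=j_0'j_1''-j_0''j_1'=-j_0''/j_0 .
\]
Thus $j_0''/j_0$ is entire, and by \ref{F:logder} it is a polynomial. The base
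point on $c$ was arbitrary, so $k$ is a polynomial on $\R$. It is bounded and
hence constant. Any two points are joined by a geodesic, and the sign follows
from Theorem~\ref{thm:necessary}\,\ref{it:sec}.
\end{proof}

\section{Application: Dyson Brownian motion}
\label{sec:dyson}

For $N\ge2$ and $\beta>0$, stationary Dyson Brownian motion \cite{Dyson} is the
diffusion \eqref{eq:L} on the Euclidean domain $M=\{y_1<\dots<y_N\}$ with
\[
  w(y)\propto e^{-|y|^2/2}\prod_{a<b}(y_b-y_a)^\beta .
\]
The process exists for every $\beta$. For $\beta=1,2,4$ it is the spectrum of a
real symmetric, complex Hermitian or quaternionic Hermitian Ornstein--Uhlenbeck
matrix. Replacing the entries by Gaussian random functions gives the Schoenberg
property. It turns out that an algebra of this kind can always be recovered from
the property.

\begin{theorem}[Dyson Brownian motion]\label{thm:dyson}
The generator of stationary Dyson Brownian motion has the (local) Schoenberg
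property if and only if
\[
  \beta\in\N\ \text{ for }N=2,\qquad
  \beta\in\{1,2,4,8\}\ \text{ for }N=3,\qquad
  \beta\in\{1,2,4\}\ \text{ for }N\ge4 .
\]
\end{theorem}

The conditions of Theorem~\ref{thm:necessary} hold here for every $\beta\in\N$,
so they are not sufficient in general. We leave the characterization on
arbitrary manifolds open.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Recapitulation of known results}

We use the following facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:smooth}
A random function on an open subset of $\R^d$ whose second moment kernel is
$C^\infty$ has a modification with $C^\infty$ paths. The derivatives of the
paths are the mean square derivatives (\cite{Scheuerer} and Sobolev embedding).

\item\label{F:moser}
On a compact interval, $\|U^2\|_{H^k}\le C_k\|U\|_\infty\|U\|_{H^k}$ for all
smooth $U$ (Moser's estimate, \cite[Ch.~13, \S3]{Taylor}).

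\item\label{F:LP}
A function in the Laguerre--P\'olya class has order at most two. It has the form
$Ct^me^{-\alpha t^2+\alpha' t}\prod_i(1-t/t_i)e^{t/t_i}$ with $\alpha\ge0$ and
real $C,\alpha',t_i$ \cite[Ch.~VIII]{Levin}.

\item\label{F:logder}
If $j\not\equiv0$ is entire of finite order and $j''/j$ is entire, then $j''/j$
is a polynomial. Indeed, its Nevanlinna characteristic is $O(\log r)$ by the
lemma on the logarithmic derivative \cite[Ch.~2]{Laine}.

\item\label{F:jordan}
Let $V$ be a finite-dimensional real algebra with unit that is commutative and
power-associative, and in which a sum of squares of non-zero elements is never
zero. Then $V$ is a Euclidean Jordan algebra \cite{JNW}. Its rank $N$ is the
maximal degree of a minimal polynomial, and it is attained on a dense set. If
$c_1,\dots,c_N$ are non-zero orthogonal idempotents that sum to the unit, there
is a Peirce decomposition
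\[
  V=\bigoplus_{a\le b}V_{ab},\qquad V_{aa}=\R c_a,\qquad
  c_i\circ v=\tfrac12(\delta_{ia}+\delta_{ib})v\quad\text{for }v\in V_{ab}=V_{ba}.
\]
If all $V_{ab}$ are non-zero, then $V$ is simple, and the $V_{ab}$ with $a\ne b$
have a common dimension, the Peirce constant. The Peirce constants of the simple
algebras of rank $N\ge2$ are exactly the numbers $\beta$ listed in
Theorem~\ref{thm:dyson} \cite[Ch.~II--V]{FK}.
\end{enumerate}

\begin{lemma}[Factors]\label{lem:factor}
Let $L$ and $L'$ be reversible generators, let $q\colon E\to E'$ be measurable
with $q_*\pi=\pi'$, and let $c>0$. Suppose that $L(\phi\circ q)=c\,(L'\phi)\circ q$
for all $\phi$ in an orthonormal eigenbasis of $L'$. If $\rf$ is an
$(L,\gamma/c)$-function, then $q\circ\rf$ is an $(L',\gamma)$-function.
\end{lemma}
\begin{proof}
The identity
$\langle\phi\circ q,e^{tL/c}(\psi\circ q)\rangle=\langle\phi,e^{tL'}\psi\rangle$
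holds on the eigenbasis, and hence on $L^2(\pi')$.
\end{proof}

\subsection{Calculus of the paths in high dimension}

In this subsection $L$ has the local Schoenberg property. After a translation
and a dilation we have, for each $d$, an $(L,\frac1{2d}\|x-y\|^2)$-function
$\rf_d$ on a ball around $0\in\R^d$. Let $\cD=\bigcap_kD(L^k)$. We write $|T|$
for the Hilbert--Schmidt norm of a tensor $T$.

\begin{lemma}[Smooth versions]\label{lem:smooth}
For $\phi\in\cD$ the random function $\phi\circ\rf_d$ has a smooth modification
$\phi_d$. For all $k,l\ge0$ the expectations
\begin{equation}\label{eq:moments}
  \E\bigl|\nabla^k\Delta^l\phi_d(x)\bigr|^2
  \qquad\text{and}\qquad
  \E\bigl|\nabla^k\Delta^l\bigl(\Delta\phi_d-(L\phi)_d\bigr)(x)\bigr|^2
\end{equation}
do not depend on $x$. As $d\to\infty$, the first is bounded and the second tends
to zero.
\end{lemma}
\begin{proof}
Let $\mu_{\phi,\psi}$ be the spectral measure of $-L$ for
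$\phi,\psi\in L^2(\pi)$, and let $\omega\sim\mathcal N(0,\frac1d\mathrm{Id}_d)$.
Then
\begin{equation}\label{eq:spectral}
  \E[\phi(\rf_d(x))\psi(\rf_d(y))]
  =\int\E\bigl[e^{i\sqrt\lambda\langle\omega,x-y\rangle}\bigr]\,\mu_{\phi,\psi}(d\lambda).
\end{equation}
For $\phi\in\cD$ all moments of $\mu_{\phi,\phi}$ are finite, so
\ref{F:smooth} applies. Replacing $\phi$ by $L\phi$ multiplies the integrand by
$-\lambda$, while the Laplacian multiplies it by $-\lambda|\omega|^2$. With
$n=k+2l$, the expectations \eqref{eq:moments} therefore equal
\[
  \E\bigl[|\omega|^{2n}\bigr]\int\lambda^n\,d\mu_{\phi,\phi}
  \qquad\text{and}\qquad
  \E\bigl[|\omega|^{2n}(|\omega|^2-1)^2\bigr]\int\lambda^{n+2}\,d\mu_{\phi,\phi}.
\]
Every moment of $|\omega|^2$ tends to $1$.
\end{proof}

\begin{lemma}[Products]\label{lem:algebra}
The space $\cD\cap L^\infty(\pi)$ is an algebra.
\end{lemma}
\begin{proof}
It suffices to show that $\phi^2\in\cD$ for $\phi\in\cD\cap L^\infty$. Take
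$d=1$ and $U=\phi_1$, so that $|U|\le\|\phi\|_\infty$. By \ref{F:moser} and
Lemma~\ref{lem:smooth} we have $\E\|U^2\|_{H^k}^2<\infty$ on a compact interval
around $0$. The $k$-th difference quotients of $U^2$ with small step $h$ are
thus bounded in $L^2$ with respect to the probability measure times Lebesgue
measure on a smaller interval. By \eqref{eq:spectral}, their second moment at
each point is
\[
  \int\E\Bigl|\frac{e^{ih\sqrt\lambda\,\omega}-1}{h}\Bigr|^{2k}
  \mu_{\phi^2,\phi^2}(d\lambda).
\]
Fatou's lemma gives $\int\lambda^k\,d\mu_{\phi^2,\phi^2}<\infty$ for every $k$.
\end{proof}

We now select individual paths. Consider sequences $T=(T_d)$ of smooth
deterministic tensor fields of a fixed order. Here $T_d$ is defined near
$0\in\R^d$, the index $d$ runs through an infinite subset of $\N$, and finitely
many terms may be ignored. We call $T$ \emph{tame} if
$|\nabla^k\Delta^lT_d(0)|$ is bounded in $d$ for all $k,l\ge0$, and
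\emph{negligible} if all these norms tend to zero. We write $S\approx T$ if
$S-T$ is negligible.

Let $S*T$ denote a tensor product followed by any number of contractions of an
index of $S$ with an index of $T$. Then $|S*T|\le|S||T|$ in every dimension.
Together with the product rules for $\nabla$ and $\Delta$ this gives the
following rules.
\begin{itemize}
\item If $S$ and $T$ are tame, so are $\nabla T$, $\Delta T$ and $S*T$. All
three are negligible if in addition $T$ is negligible.
\item Let $U=(U^1,\dots,U^n)$ consist of tame scalars with $U_d(0)\to y$, and let
$h$ be smooth near $y$. Then $h(U)$ is tame. Indeed, finite sums of terms
$(\partial^\alpha h)(U)\,S$ with tame $S$ are bounded at $0$, and this class is
closed under $\nabla$ and $\Delta$.
\end{itemize}

For the rest of the subsection, $M$ and $L$ are as in
Section~\ref{sec:manifolds}.

\begin{definition}[Lift]
A \emph{lift} at $y\in M$ is a sequence of smooth maps $F_d$ from neighborhoods
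of $0\in\R^d$ to $M$ with $F_d(0)\to y$ and the following property. For every
$\phi$ that is smooth near $y$, the sequence $\hat\phi=(\phi\circ F_d)$ is tame
and
\begin{equation}\label{eq:lift}
  \Delta\hat\phi\approx\widehat{L\phi}.
\end{equation}
\end{definition}

Applying \eqref{eq:lift} to $\phi$, $\psi$ and $\phi\psi$ gives
\begin{equation}\label{eq:liftgrad}
  \nabla\hat\phi\cdot\nabla\hat\psi\approx
  \langle\nabla\phi,\nabla\psi\rangle\circ F_d .
\end{equation}

\begin{lemma}[Existence of lifts]\label{lem:lift}
The points that admit a lift are dense in $M$.
\end{lemma}
\begin{proof}
Let $O$ be a chart domain whose coordinates extend to functions
$y^1,\dots,y^n\in C_c^\infty(M)$. Let $B\subset O$ be a compact coordinate ball,
and let $\chi\in C_c^\infty(O)$ be positive on $B$. We find a lift at a point of
$B$. Let $\mathcal F\subset\cD$ be the finite set that consists of $\chi$, the
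$y^a$ and the products $y^ay^b$.

Enumerate the squared norms in \eqref{eq:moments}, for $x=0$, all
$\phi\in\mathcal F$ and all $k,l$, as $Z_{d,1},Z_{d,2},\dots$, in the same order
for every $d$. By Markov's inequality the event
\[
  \Bigl\{Z_{d,i}\le\frac{2^{i+1}}{\pi(B)}\,\E Z_{d,i}\ \text{ for all }i\Bigr\}
  \cap\{\rf_d(0)\in B\}
\]
has probability at least $\pi(B)/2$. For each $d$, fix an outcome in this event
for which $\phi_d(x)=\phi(\rf_d(x))$ holds for all rational $x$ and all
$\phi\in\mathcal F\cup L\mathcal F$. Pass to a subsequence with
$\rf_d(0)\to y\in B$.

Near $0$, let $F_d$ be the map into $O$ with the coordinates $(y^a)_d$. Since
$\chi_d>0$ near $0$, we have $\rf_d(x)\in O$, and hence $\rf_d(x)=F_d(x)$, for
rational $x$ near $0$. By continuity, $\phi_d=\phi\circ F_d$ near $0$ for
$\phi\in\mathcal F\cup L\mathcal F$. By Lemma~\ref{lem:smooth}, the $\hat y^a$
are tame and \eqref{eq:lift} holds on $\mathcal F$. Consequently
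\eqref{eq:liftgrad} holds for the coordinates. For general $\phi$ the sequence
$\hat\phi$ is tame by the second rule above, and
\[
  \Delta\hat\phi=\sum_a\widehat{\partial_a\phi}\,\Delta\hat y^a
  +\sum_{a,b}\widehat{\partial_a\partial_b\phi}\;\nabla\hat y^a\cdot\nabla\hat y^b
  \approx\widehat{L\phi}.\qedhere
\]
\end{proof}

\begin{lemma}[Jacobians]\label{lem:jacobian}
Let $u$ be a distance function and let $c$ be an integral curve of $\nabla u$.
The weighted Jacobian \eqref{eq:jacobian} extends to a function $j$ in the
Laguerre--P\'olya class. For any lift at $c(0)$,
\[
  \det\bigl(1+t\,\nabla^2\hat u_d(0)\bigr)\to j(t)
  \qquad\text{locally uniformly in }t\in\CC .
\]
\end{lemma}
\begin{proof}
Put $\tau_1=Lu$ and $\tau_{k+1}=-\frac1k\langle\nabla u,\nabla\tau_k\rangle$, so
that
\begin{equation}\label{eq:tau}
  \frac{d^k}{dt^k}(Lu)(c(t))=(-1)^kk!\,\tau_{k+1}(c(t)).
\end{equation}
Consider a lift at a point $y$ in the domain of $u$. Let $A=\nabla^2\hat u$ and
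$X=\nabla\hat u\cdot\nabla$. By \eqref{eq:liftgrad} we have
$|\nabla\hat u|^2\approx1$, and therefore
\[
  XA+A^2=\tfrac12\nabla^2|\nabla\hat u|^2\approx0,
  \qquad
  X\tr A+\tr A^2=\tfrac12\Delta|\nabla\hat u|^2\approx0 .
\]
For $k\ge2$ the quantity $X\tr A^k=k\tr(A^{k-1}XA)$ is of the form $S*XA$ with
tame $S$. Hence $X\tr A^k\approx-k\tr A^{k+1}$ for all $k\ge1$. Since
$\tr A=\Delta\hat u\approx\hat\tau_1$, induction and \eqref{eq:liftgrad} give
$\tr A^k\approx\hat\tau_k$. In particular $\tr A_d(0)^k\to\tau_k(y)$ for all $k$.

The $\tau_k$ are continuous. By Lemma~\ref{lem:lift} and a diagonal argument,
for \emph{every} $y$ in the domain of $u$ there are real symmetric matrices
$B_i$ with
\begin{equation}\label{eq:traces}
  \tr B_i^k\to\tau_k(y)\qquad\text{for all }k\ge1 .
\end{equation}
It follows that $|\tau_k|\le\tau_2^{k/2}$ for $k\ge2$. By \eqref{eq:tau}, the
Jacobian is thus real analytic on its whole interval of definition.

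Now take $y=c(0)$ and any matrices that satisfy \eqref{eq:traces}. For small
$|t|$, dominated convergence and \eqref{eq:tau} give
\[
  \log\det(1+tB_i)=\sum_{k\ge1}\frac{(-1)^{k-1}t^k}{k}\tr B_i^k
  \to\sum_{k\ge1}\frac{(-1)^{k-1}t^k}{k}\tau_k(y)=\log j(t).
\]
The inequality $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$ yields
$|\det(1+tB_i)|\le\exp(|t||\tr B_i|+\frac12|t|^2\tr B_i^2)$. By Vitali's
theorem the determinants converge locally uniformly on $\CC$. They have only
real zeros, so the limit lies in the Laguerre--P\'olya class. It extends $j$ by
analyticity.
\end{proof}

\subsection{Proofs of the main results}

Theorem~\ref{thm:main} uses the results on manifolds, so we begin with those.

\subsubsection{Section \ref{sec:manifolds}: Necessary and sufficient conditions}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Part \ref{it:LP} is Lemma~\ref{lem:jacobian}. By continuity it suffices to prove
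\ref{it:sec} at a point $y$ with a lift. Choose normal coordinates at $y$ such
that $\partial_1,\partial_2$ span the given plane, and let
$g^{ab}=\langle\nabla y^a,\nabla y^b\rangle$. The first derivatives of $g^{ab}$
vanish at $y$, and the sectional curvature is
\[
  \sec=\tfrac12\partial_2^2g^{11}+\tfrac12\partial_1^2g^{22}
  -\partial_1\partial_2g^{12}.
\]
Let $e_a$, $A^a$ and $T^a$ be the first three derivatives of $\hat y^a$ at $0$.
By \eqref{eq:liftgrad}, $\nabla\hat y^a\cdot\nabla\hat y^b\approx g^{ab}\circ F_d$.
This relation and its first two derivatives at $0$ give
\begin{gather*}
  e_a\cdot e_b\to\delta_{ab},\qquad |A^ae_b+A^be_a|\to0,\\
  T^a[e_b,e_k,e_l]+T^b[e_a,e_k,e_l]+A^ae_k\cdot A^be_l+A^ae_l\cdot A^be_k
  \to\partial_k\partial_lg^{ab}(y).
\end{gather*}
The third derivatives cancel in the formula for $\sec$, and we obtain
\[
  \sec=\lim\bigl(|A^1e_2|^2+|A^2e_1|^2-A^1e_1\cdot A^2e_2-A^1e_2\cdot A^2e_1\bigr)
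  =3\lim|A^1e_2|^2\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
The projection $G\to G/H$ and the covering map intertwine the Laplacians and
preserve the normalized volumes. By Lemma~\ref{lem:factor} we may assume $M=G$.

Let $X_1,\dots,X_n$ be an orthonormal basis of the Lie algebra, and set
$X_{i+n}=X_i$. Take centered Gaussian random functions $\rg_i$ with variogram
$\gamma$ and Haar distributed elements $H_i\in G$, all independent. Define the
ordered product
\[
  \rf^{(m)}(x)=H_0\prod_{i=1}^{mn}
  \Bigl[\exp\Bigl(\frac{\rg_i(x)}{\sqrt m}X_i\Bigr)H_i\Bigr].
\]
Replacing $\rg_i$ by $\rg_i-\rg_i(x_0)$ does not change the law, since $H_i$
absorbs the extra factor. Hence $\rf^{(m)}$ has the invariance stated in
Remark~\ref{rem:isotropy}.

Choose one irreducible unitary representation from each equivalence class. For
two of them let $\Pi=\E[\rho(H_0)\otimes\overline{\rho'(H_0)}]$. By Schur's
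lemma, $\Pi=0$ unless $\rho=\rho'$. In that case
$\Pi(\rho(g)\otimes\overline{\rho(h)})\Pi=\frac{\tr\rho(gh^{-1})}{\dim\rho}\Pi$.
Since $\rg_i(x)-\rg_i(y)\sim\mathcal N(0,2t)$ with $t=\gamma(x,y)$, we get
\[
  \E\bigl[\rho(\rf^{(m)}(x))\otimes\overline{\rho'(\rf^{(m)}(y))}\bigr]
  =\prod_{i=1}^n\Bigl(\frac{\tr\exp(\frac tm\,d\rho(X_i)^2)}{\dim\rho}\Bigr)^m\Pi
  \;\xrightarrow{m\to\infty}\;e^{-t\lambda_\rho}\,\Pi ,
\]
where $\sum_{i=1}^n d\rho(X_i)^2=-\lambda_\rho\mathrm{Id}$. The matrix
coefficients of $\rho$ are eigenfunctions of $\Delta_G$ with eigenvalue
$-\lambda_\rho$, so the limit is the corresponding integral under $\pi_t$. By
the Peter--Weyl theorem, the pair laws converge to $\pi_{\gamma(x,y)}$.

Since $G$ is compact, the families of finite-dimensional laws of the
$\rf^{(m)}$ have a cluster point by Tychonoff's theorem. It is a consistent
family with the same invariance, and Kolmogorov's extension theorem turns it
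into a $(\Delta_G,\gamma)$-function.
\end{proof}

\subsubsection{Section \ref{sec:1d}: One-dimensional diffusions}

\begin{proof}[Proof of Proposition~\ref{prop:atoms}]
Let $\phi\in\cD$. The derivatives of a smooth function vanish Lebesgue almost
everywhere on each of its level sets. By Fubini's theorem there is a point $x$
at which $\Delta\phi_d(x)=0$ almost surely on the event
$\{\phi_d(x)=\phi(e)\}$. Up to a null set this event contains
$\{\rf_d(x)=e\}$. Lemma~\ref{lem:smooth} now gives
\[
  \pi(\{e\})\,(L\phi)(e)^2\le\E\bigl|\Delta\phi_d(x)-(L\phi)_d(x)\bigr|^2\to0 .
\]
So $\mathbf 1_{\{e\}}$ is orthogonal to $L\cD$. Since $\cD$ is a core of the
self-adjoint operator $L$, it follows that $L\mathbf 1_{\{e\}}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication \ref{it:global} $\Rightarrow$ \ref{it:local} is trivial.

\medskip\noindent
\textbf{\ref{it:list} $\Rightarrow$ \ref{it:global}:}
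The generator $\Delta-z\cdot\nabla$ on $\R^k$ has the Schoenberg property: take
independent centered Gaussian coordinates with covariance $e^{-\gamma}$. For
$k=1$ this is the Hermite case. With $q=\frac12|z|^2$ we have
\[
  (\Delta-z\cdot\nabla)\,\phi(q)=2\bigl(q\phi''(q)+(\tfrac k2-q)\phi'(q)\bigr).
\]
The Laplacian of $\mathbb S^{k+l-1}$ has the property by
Theorem~\ref{thm:sufficient}. With $q=z_1^2+\dots+z_k^2$ it satisfies
\[
  \Delta\,\phi(q)=4\bigl(q(1-q)\phi''(q)+(\tfrac k2-\tfrac{k+l}2q)\phi'(q)\bigr).
\]
The laws of $q$ are $\mathrm{Gamma}(\frac k2)$ and
$\mathrm{Beta}(\frac k2,\frac l2)$, and the Laguerre and Jacobi polynomials are
eigenbases. So Lemma~\ref{lem:factor} applies.

\medskip\noindent
\textbf{\ref{it:local} $\Rightarrow$ \ref{it:list}:}

\emph{Step 1: The coefficients are smooth.}
Use $y=s$ as the coordinate. The kernel of $L$ consists of the constants, so
$\pi$ has no atoms by Proposition~\ref{prop:atoms}. For $\psi\in D(L)$ we have
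$\psi''=(L\psi)\,\pi$ as distributions on the interior of $J$. Hence $\psi$ is
$C^1$ there.

Fix an interior point $y_0$. The functional $\psi\mapsto\psi'(y_0)$ is
continuous in the graph norm, because $|\psi'(y)-\psi'(y_0)|\le\|L\psi\|$ and
$\int\psi'^2dy\le\|\psi\|\|L\psi\|$. It is not zero on $D(L)$: take
$\psi'(y)=\int_{(-\infty,y)}\eta\,d\pi$ with a bounded $\eta$ that has compact
support in the interior, mean zero, and non-zero integral to the left of $y_0$.
The space $\cD\cap L^\infty$ is dense and invariant under $e^{tL}$, so it is a
core. Thus there is a $\phi\in\cD\cap L^\infty$ with $\phi'(y_0)\ne0$.

By Lemma~\ref{lem:algebra}, $\phi^2\in\cD$. The function
$v=\frac12L(\phi^2)-\phi L\phi$ is therefore $C^1$, and the product rule gives
\[
  v\,d\pi=\phi'^2\,dy .
\]
If $v(y_0)=0$, then $d\pi\ge c\,|y-y_0|^{-1}dy$ near $y_0$ for some $c>0$, which
is impossible for a finite measure. So $\pi$ has the positive continuous density
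$p=\phi'^2/v$ on a neighborhood of $y_0$. Suppose that all elements of $\cD$ are
$C^k$ on this neighborhood, with $k\ge1$. Then $p$ is $C^{k-1}$, and
$\psi''=pL\psi$ shows that all elements of $\cD$ are $C^{k+1}$. By induction,
$p$ and the elements of $\cD$ are smooth in the interior of $J$.

In the coordinate $\theta=\int\sqrt p\,dy$, the interior of $J$ becomes an open
interval $I$ and $\pi$ has a smooth density $w>0$. The form becomes
$\int\phi'^2w\,d\theta$ on $H^1(I,\pi)$. This is the setting of
Section~\ref{sec:manifolds}.

\emph{Step 2: The density is entire.}
The distance function $u=\theta$ has the Jacobians $w(\theta_0+t)/w(\theta_0)$.
By Theorem~\ref{thm:necessary}, $w$ extends to a function in the
Laguerre--P\'olya class, which we again call $w$.

\emph{Step 3: The density is symmetric about finite endpoints.}
Suppose that $0$ is the left endpoint of $I$, and let $m\ge0$ be the order of
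$w$ at $0$. We show that $w(-\theta)=(-1)^mw(\theta)$.

Let $\cA$ be the space of real analytic germs at $0$ that agree, on some
interval $(0,\varepsilon)$, with an element of $\cD$. Let $\chi$ be a smooth
cutoff that equals $1$ near $0$ and vanishes outside a small neighborhood of
$0$. For $\psi\in\cD$ we have $\chi\psi\in D(L)$ and
$L(\chi\psi)-\chi L\psi\in C_c^\infty(I)$. By induction $\chi\psi\in\cD$. Every
germ in $\cA$ thus has a bounded representative in $\cD$. By
Lemma~\ref{lem:algebra}, $\cA$ is an algebra with unit.

Define an analytic germ $h$ by
\[
  h(0)=0,\qquad h'(\theta)=\frac1{w(\theta)}\int_0^\theta w .
\]
Then $h=\theta^2/(2m+2)+O(\theta^3)$ and $(wh')'/w=1$. We claim that $h\in\cA$.
For $\eta\in H^1(I,\pi)$, the derivative of $wh'\eta$ is integrable near $0$, so
$wh'\eta$ has a limit at $0$. The limit is zero, since otherwise
$|\eta|\ge c\,\theta^{-m-1}$ near $0$ and $\eta\notin L^2(\pi)$. Integration by
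parts therefore gives $\chi h\in D(L)$ and $L(\chi h)-\chi\in C_c^\infty(I)$.
Hence $\chi h\in\cD$.

Next, no element of $\cA$ has odd order at $0$. Suppose that $\psi\in\cD$
represents such an element. Every $L^k\psi$ lies in $D(L)$ and is meromorphic
near $0$. The operator $L$ turns a leading term $\theta^n$ into
$n(n+m-1)\theta^{n-2}$.
\begin{itemize}
\item If $m=0$, some $L^k\psi$ has order exactly one. This contradicts the
boundary condition $(w\eta')(0+)=0$ for $\eta\in D(L)$, which is obtained by
testing against $\chi$.
\item If $m\ge1$, apply $L$ until the exponent $n$ satisfies $n\le(1-m)/2$ for
the first time. The earlier exponents are odd and larger than $(1-m)/2\ge1-m$,
so no factor vanishes. As $n$ is odd, the derivative has exact order $n-1$.
Since $2(n-1)+m\le-1$, it is not in $L^2(\pi)$. This contradicts
$D(L)\subset H^1(I,\pi)$.
\end{itemize}

In particular $\psi'(0)=0$ for all $\psi\in\cA$. So $L\psi$ is analytic at $0$,
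and $L\cA\subset\cA$. It follows that $h'^2=\frac12L(h^2)-h\in\cA$.

Write $h=\zeta^2$ with an analytic coordinate $\zeta$ such that
$d\zeta/d\theta>0$. Every element of $\cA$ is an even function of $\zeta$.
Otherwise we could subtract a polynomial in $h$ and obtain an element of odd
order. Applied to $h'^2=4\zeta^2(d\zeta/d\theta)^2$, this shows that
$d\zeta/d\theta$ is even in $\zeta$. Hence $\theta$ is odd in $\zeta$, and $h$
is even in $\theta$. Then $w'/w=(1-h'')/h'$ is odd, which proves the symmetry.
The same argument applies to a finite right endpoint.

\emph{Step 4: Conclusion.}
An affine change of $\theta$ multiplies $L$ by a positive constant and leaves
three cases. We use \ref{F:LP} and the fact that $w$ has no zeros in $I$.
\begin{itemize}
\item $I=\R$. Then $w=Ce^{-\alpha\theta^2+\alpha'\theta}$, with $\alpha>0$ by
integrability. This is the Hermite case.
\item $I=(0,\infty)$. By Step 3, the only possible zero is $0$ and
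$w=C\theta^me^{-\alpha\theta^2}$. Again $\alpha>0$. The variable
$y=\alpha\theta^2$ gives the Laguerre case with $a=(m+1)/2$.
\item $I=(0,\ell)$, where $\ell$ is the first positive zero of the cosine. Let
$m$ and $m'$ be the orders of $w$ at $0$ and $\ell$. By Step 3, $|w|$ is
$2\ell$-periodic on $\R$, and $w$ has the same zeros as
$\sin^m\theta\cos^{m'}\theta$, with the same orders. The quotient of the two is
an entire function of finite order without zeros, and it is positive and
periodic on $\R$. By Hadamard's theorem it is the exponential of a polynomial,
and hence constant. The variable $y=\sin^2\theta$ gives the Jacobi case with
$a=(m+1)/2$ and $b=(m'+1)/2$.\qedhere
\end{itemize}
\end{proof}

\subsubsection{Section \ref{sec:dyson}: Dyson Brownian motion}

The proof uses the iterated gradients of $L$ (see \cite{Ledoux}). The passage
from a cubic solution of an eikonal equation to a Jordan algebra is in the
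spirit of Tkachev \cite{Tkachev}.

\begin{proof}[Proof of Theorem~\ref{thm:dyson}]
The differential operator is
\[
  L=\Delta-y\cdot\nabla+\beta\sum_{a<b}\frac{\partial_a-\partial_b}{y_a-y_b}.
\]
It preserves the finite-dimensional space $\mathcal S_n$ of symmetric
polynomials of degree at most $n$.

\medskip\noindent\textbf{Sufficiency.}
For a symmetric polynomial $\phi$, the derivative $(\partial_a-\partial_b)\phi$
is divisible by $y_a-y_b$. Cutting off near the walls therefore produces no
boundary terms, and $\phi\in D(L)$. These polynomials are dense in $L^2(\pi)$
because $\pi$ has Gaussian tails. So they contain an orthonormal eigenbasis.

For the listed $\beta$, let $V$ be a simple Euclidean Jordan algebra of rank $N$
with Peirce constant $\beta$, equipped with the trace inner product. The
eigenvalue map sends the standard Gaussian law on $V$ to $\pi$, and it
intertwines $\Delta-x\cdot\nabla$ with $L$ on symmetric polynomials
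\cite[VI.2 and VI.4]{FK}. Lemma~\ref{lem:factor} gives the Schoenberg property.

\medskip\noindent\textbf{Necessity.}
Assume the local Schoenberg property. By Lemma~\ref{lem:lift} there is a lift at
a point $y$ such that
\begin{equation}\label{eq:generic}
  2y_a\ne y_b+y_{b'}\qquad\text{unless }a=b=b'.
\end{equation}

\emph{Step 1: Passing to a Hilbert space.}
Define $\Gamma_0(\phi,\psi)=\phi\psi$ and
\[
  2\Gamma_{k+1}(\phi,\psi)=L\Gamma_k(\phi,\psi)-\Gamma_k(L\phi,\psi)-\Gamma_k(\phi,L\psi).
\]
For the Euclidean Laplacian this recursion produces the inner product of the
$k$-th derivatives. Induction and \eqref{eq:lift} thus give
$\nabla^k\hat\phi\cdot\nabla^k\hat\psi\approx\Gamma_k(\phi,\psi)\circ F_d$. The
norms of the bilinear maps
$\Gamma_k\colon\mathcal S_n\times\mathcal S_n\to\mathcal S_{2n}$ grow at most
exponentially in $k$. For every symmetric polynomial $\phi$ we therefore have
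$\lim_d|\nabla^k\hat\phi_d(0)|\le C_\phi^{k+1}$.

Let $\cH$ be the ultraproduct of the spaces $\R^d$ along a free ultrafilter
$\mathcal U$ on the index set of the lift. This is the Hilbert space of bounded
sequences $x=(x_d)$ with the inner product $\lim_{\mathcal U}x_d\cdot x_d'$,
modulo null sequences. The power series
\[
  \tilde\phi(x)=\sum_{k\ge0}\frac1{k!}\lim_{\mathcal U}
  \nabla^k\hat\phi_d(0)[x_d,\dots,x_d]
\]
has infinite radius of convergence. Comparing Taylor coefficients shows that
$\phi\mapsto\tilde\phi$ is an algebra homomorphism. By \eqref{eq:liftgrad} it
sends $\langle\nabla\phi,\nabla\psi\rangle$ to
$\nabla\tilde\phi\cdot\nabla\tilde\psi$. Let $S_k$ be the image of the power sum
$\sigma_k=\frac1k\sum_ay_a^k$. Then $|\nabla S_1|^2=N$ and
\begin{equation}\label{eq:powersums}
  \nabla S_k\cdot\nabla S_l=(k+l-2)\,S_{k+l-2}\qquad\text{on }\cH,\quad k+l\ge3 .
\end{equation}

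The functions $\sigma_1,\dots,\sigma_N$ are analytic coordinates near $y$, and
they generate the symmetric polynomials. Near $0\in\cH$ there is thus an
analytic map $U=(U^1,\dots,U^N)$ with $U(0)=y$ and $\tilde\phi=\phi\circ U$ for
all symmetric polynomials $\phi$. By the chain rule, the vectors
$c_a=\nabla U^a$ are orthonormal, and $\nabla^2U^a(0)$ is the ultraproduct of the
matrices $\nabla^2\hat y_a(0)$.

We will use twice that a gradient field of constant length is constant along its
own integral curves, which are therefore straight lines.

\emph{Step 2: Reduction to finite dimension.}
Near $0$ the function $r=|U|$ satisfies $|\nabla r|=1$ and $S_2=r^2/2$. Hence
$\nabla r(x+t\nabla r(x))=\nabla r(x)$ for small $x$ and $t$. Differentiate this
identity in $x$. With $\nu=\nabla r(x)$ and $A=\nabla^2r(x)$ we obtain
\[
  \bigl(\nabla^2S_2(x+t\nu)-\nu\otimes\nu\bigr)(1+tA)=(r(x)+t)A .
\]
Both sides are entire in $t$, so this holds for all $t\in\R$. If $\kappa\ne0$
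lies in the spectrum of the self-adjoint operator $A$, apply the identity with
$t=-1/\kappa$ to approximate eigenvectors. This gives $\kappa=1/r(x)$. Since
$A\nu=0$, the operator $Q(x)=\nabla^2S_2(x)=\nu\otimes\nu+r(x)A$ is an
orthogonal projection.

Differentiating $Q^2=Q$ shows that $\nabla^3S_2(x)$ vanishes whenever two of its
arguments lie both in the range or both in the kernel of $Q(x)$. Among three
vectors taken from these two spaces, two lie in the same one. So
$\nabla^3S_2=0$ near $0$, and $Q$ is constant on $\cH$. Its range $V$ is
finite-dimensional, because $Q$ is an ultraproduct of matrices with bounded
Hilbert--Schmidt norms.

We have $\nabla S_2(x)=Qx+x_0$, where $x_0=r(0)\nabla r(0)\in V$, and
$S_2=\frac12|\nabla S_2|^2$. Translate $\cH$ so that $S_2=\frac12|Qx|^2$. The old
origin becomes the point $x_0$. Write $x=v+z$ with $v\in V$ and $z\perp V$. By
\eqref{eq:powersums} with $l=2$, each $S_k$ is homogeneous of degree $k$ in $v$.
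Being smooth, it is a polynomial in $v$. Now
$|\nabla S_k|^2$ and $|\nabla_vS_k|^2$ are homogeneous of degree $2k-2$ in $v$,
while their difference $|\nabla_zS_k|^2$ is homogeneous of degree $2k$. Hence
$\nabla_zS_k=0$. From now on we regard $S_k$ as a homogeneous polynomial on $V$,
and $U$ as a map defined near $x_0\in V$.

\emph{Step 3: The algebra.}
Fix $x\in V$ near $x_0$ and write $c_a=c_a(x)$. Then
$x=\nabla S_2(x)=\sum_aU^a(x)c_a$. For small $\xi\in\R^N$, the gradient of
$\xi\cdot U$ has constant length. Following it for unit time gives
$U(x+\sum_a\xi_ac_a)=U(x)+\xi$. Therefore
\[
  S_k\Bigl(\sum_at_ac_a\Bigr)=\sigma_k(t)
\]
for $t$ near $U(x)$, and hence for all $t\in\R^N$. At the point $\sum_at_ac_a$,
the projection of $\nabla S_3$ onto the span of the $c_a$ is thus
$\sum_at_a^2c_a$. By \eqref{eq:powersums}, $|\nabla S_3|^2=4S_4=\sum_at_a^4$, so
this projection is the whole gradient.

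Define a commutative bilinear product on $V$ by $v\circ v=\nabla S_3(v)$. We have
just shown that
\[
  c_a\circ c_b=\delta_{ab}\,c_a .
\]
The vector $e=\nabla S_1=\sum_ac_a$ does not depend on $x$. The polynomial
identities $e\circ x=x$ and $x^i\circ x^j=x^{i+j}$ hold near $x_0$, and hence on
$V$. The trilinear form $(v\circ v')\cdot v''=\frac12\nabla^3S_3[v,v',v'']$ is
symmetric, so $(v\circ v)\cdot e=|v|^2$. By \ref{F:jordan}, $V$ is a Euclidean
Jordan algebra. The minimal polynomials of the elements near $x_0$ have degree
$N$, so the rank is $N$.

\emph{Step 4: The Peirce constant.}
Let $V_{ab}$ be the Peirce spaces of $c_1(x_0),\dots,c_N(x_0)$. They are mutually
orthogonal, since multiplication operators are self-adjoint. Let
$A^a=\nabla^2U^a(x_0)$. Differentiating $x\circ c_a(x)=U^a(x)c_a(x)$ at $x_0$ in
the direction $v$ gives
\[
  y_aA^av-x_0\circ A^av=c_a\circ v-(c_a\cdot v)\,c_a .
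\]
Multiplication by $x_0$ acts on $V_{bb'}$ as the scalar $(y_b+y_{b'})/2$, and
$A^av\perp c_a$. By \eqref{eq:generic} the equation determines $A^av$. We find
that $A^a$ acts as $1/(y_a-y_b)$ on $V_{ab}$ for $b\ne a$, and as zero on all
other Peirce spaces.

On the other hand, Lemma~\ref{lem:jacobian} for the distance function $u=y_a$
shows that $\det(1+t\nabla^2\hat y_a(0))$ converges to an entire function that
near $t=0$ equals
\[
  e^{-y_at-t^2/2}\prod_{b\ne a}\Bigl(1+\frac t{y_a-y_b}\Bigr)^\beta .
\]
So $\beta$ is an integer. By Hurwitz's theorem, exactly $\beta$ eigenvalues of
$\nabla^2\hat y_a(0)$ converge to each number $1/(y_a-y_b)$, and the remaining
ones tend to zero uniformly. The ultraproduct $A^a$ therefore has the eigenvalue
$1/(y_a-y_b)$ with multiplicity $\beta$.

Comparing the two descriptions gives $\dim V_{ab}=\beta>0$ for all $a\ne b$. By
\ref{F:jordan}, $V$ is simple of rank $N$ with Peirce constant $\beta$, and
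$\beta$ is one of the listed values.
\end{proof}

\end{document}
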